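# Sharp Convergence Rates of Network Polynomial Chaos Expansion for Processes with Polynomial Intermediate Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network polynomial chaos expansion (PCE), introduced by Liu, Banerjee, and Choe, estimates Sobol indices by expanding the output of a directed acyclic network in its direct predecessors and working back to the inputs. Its original guarantee is convergence without a rate. This paper determines the rate, up to constant factors, for every network with independent normal or uniform inputs and polynomial intermediate nodes in which the direct predecessors of the output share no input. With exact coefficients and order $p$, the worst-case $L^2$ error over Lipschitz outputs is set by two growth exponents of each predecessor, and higher upstream orders cannot improve it. Black-box PCE always achieves $O(p^{-1/2})$. The network rate can be $p^{-1/3}$, $1/\log p$, $(\log p)^{-2/3}$, or $1/\log\log p$, and the error need not tend to zero. The same rates govern when, for a test output of frequency $\omega$, a negligible input is reported as dominant. Two examples that meet the tail condition of the original theorem show that neither sparsity nor bounded inputs removes the obstruction. One requires $e^{\Omega(\omega)}$ nonzero terms where black-box PCE uses $\omega^{O(1)}$. The other, a product of $n$ bounded inputs, requires order $e^{\Theta(\sqrt n)}$ where black-box PCE uses a constant order.

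*Note to Practitioners*—Intermediate measurements let a large model be replaced by several small ones. However, an intermediate quantity such as a volume or a cumulative yield can have much heavier tails than the inputs. Polynomials in that quantity may then miss most of the variance passing through it, even with unlimited data. The tails of the intermediate variables should therefore be examined before network PCE is preferred to a black-box expansion. Our results are asymptotic and do not affect outputs that are themselves low-order polynomials.

## I. INTRODUCTION

Variance-based sensitivity analysis ranks the inputs of a process by their Sobol indices [1], which can be read from the coefficients of a PCE [2]. The size of a PCE grows quickly with the number of inputs. For a process described by a directed acyclic graph (DAG), Liu *et al.* [3] therefore proposed *network PCE*, which expands each layer of the graph in the preceding one, and a sparse version, *SN-PCE*. They compared these with the black-box expansion, called *naïve PCE*, by counting terms at a common order. They also proved convergence in probability when the network variables are bounded or exponentially integrable and the upstream orders grow fast enough.

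That analysis leaves open how fast the method converges, and hence whether a common order gives a comparable accuracy. The question arises because network PCE uses polynomials orthogonal with respect to laws that the process itself creates.

Earlier work gives partial answers. Ernst *et al.* [4] related convergence of a PCE to the moment problem and showed that it can fail for lognormal variables. Berg [5] and Slud [6] studied the moment problem for polynomials in normal variables. These results are qualitative. Sharp rates are classical for the even weights $e^{-|t|^\beta}$ with $\beta\ge1$; see [7]. They include the rate $1/\log p$ at $\beta=1$, which Bizeul and Klartag [8] refined and contrasted with the half-line case. Koehler and Wu [9] gave upper bounds under Carleman's condition, and Kononova [10] estimated the approximation error of the Cauchy kernel. Levin and Lubinsky [11] treat non-even weights under smoothness and convexity assumptions. The law of a polynomial node, however, can have an unbounded density and two tails of different orders, and it can violate Carleman's condition. We know of no earlier sharp rates that cover these laws.

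The main contribution of this paper is a formula for the rate at every polynomial node, with matching upper and lower bounds (Theorem 7). It yields the order that network PCE needs to identify the influential inputs of a test output (Theorem 8). We also prove that the comparison of [3] can be reversed by a superpolynomial factor within its own tail condition, both for sparse expansions (Theorem 11) and for bounded inputs (Theorem 12).

The proofs build on two classical devices. The lower bounds use the logarithmic integral of M. Riesz and Krein [12]. The upper bounds use a Fourier transform of the residual, as in [8], [9]. The additional step is to work first on a half-line, which accounts for the heavier tail, and then to balance the result against the lighter tail.

Sec. II fixes notation and recalls the required facts. Sec. III proves the rates. Sec. IV applies them to three processes, and Sec. V discusses what remains open.

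## II. TECHNICAL BACKGROUND

### A. Inputs and notation

The inputs are independent, and each is normal or uniform on an interval. After affine changes of variables, we write them as $(Z,U)$, where $Z$ is a standard normal vector and $U$ is uniform on $[-1,1]^{n'}$. The $L^2$ norm of a random variable is $\|\cdot\|$, and $\log^+=\max(0,\log)$.

Positive constants $c,C$ may change from line to line. They may depend on the network and on a fixed tolerance $\varepsilon$, but not on the polynomial orders or the output function. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $p\ge3$.

### B. Naïve PCE and network PCE

Unless stated otherwise, coefficients are *exact*, meaning that they solve the population least-squares problem. This is also the setting of the convergence theorem in [3]. Naïve PCE of order $p$ is then the orthogonal projection of the output $y$ onto the polynomials of total degree at most $p$ in the inputs.

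Let $\mathscr P^1(y)$ be the direct predecessors of $y$. Obtain $\mathscr P^{l+1}(y)$ from $\mathscr P^l(y)$ by replacing each non-input variable with its direct predecessors. After $L$ steps, only inputs remain.

Network PCE of order $p$ first forms $\Pi_1y$, the projection onto the polynomials of total degree at most $p^{(1)}=p$ in $\mathscr P^1(y)$. At each later iteration, it splits $\mathscr P^l(y)$ into independent blocks. We take the finest partition in which different blocks have no common input ancestor, counting an input as its own ancestor. The current model is a sum of products with one factor per block. Each factor is replaced by its projection onto the polynomials of degree at most $p^{(l+1)}$ in the predecessors of its block. We allow arbitrary upstream orders $p^{(l)}\ge p$.

By independence, each iteration is an orthogonal projection onto a tensor product of polynomial spaces. The final model is thus
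$$\hat y=\Pi_L\cdots\Pi_1y,\tag{1}$$
where the range of $\Pi_l$ contains all polynomials of total degree at most $p$ in $\mathscr P^l(y)$. Projections are contractions, so every $f$ lying in all these ranges satisfies
$$\|y\|-\|\Pi_1y\|\le\|y-\hat y\|\le2\|y-f\|.\tag{2}$$

### C. PCE-based Sobol indices

Each first-order or total Sobol index $S(f)$ is the squared norm of a fixed orthogonal projection of $(f-\mathbb Ef)/\sqrt{\operatorname{Var}f}$. The triangle inequality gives
$$|S(f)-S(\tilde f)|\le\frac{4\|f-\tilde f\|}{\sqrt{\operatorname{Var}f}}\tag{3}$$
whenever $\|f-\tilde f\|<\sqrt{\operatorname{Var}f}$. Sharper bounds appear in [13].

### D. Two facts from complex analysis

For a polynomial $P$, let $J(P)=\int_{\mathbb R}\log^+|P(t)|\,(1+t^2)^{-1}dt$. Then
$$\log|P(z)|\le(1+|z|)J(P),\qquad z\in\mathbb C.\tag{4}$$
To see this, put $x=\operatorname{Re}z$ and $b=1+|z|$. For each root $\zeta$,
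$$\frac1\pi\int\frac{b\log|t-\zeta|}{(t-x)^2+b^2}\,dt=\log\big|x-\operatorname{Re}\zeta+i(b+|\operatorname{Im}\zeta|)\big|\ge\log|z-\zeta|.$$
Hence $\log|P(z)|$ is at most the same Poisson integral of $\log^+|P|$. Now use $1+t^2\le2((t-x)^2+b^2)$.

Next, suppose that $F$ is analytic with $|F|\le B$ on $|\operatorname{Im}s|<a$ and vanishes to order at least $k$ at $0$. The map $\tanh(\pi s/4a)$ sends this strip conformally onto the unit disc. The Schwarz lemma gives
$$|F(s)|\le B|\tanh(\pi s/4a)|^k\le B\exp\!\big(-ke^{-\pi|s|/(2a)}\big),\qquad s\in\mathbb R.\tag{5}$$

## III. METHODOLOGY

We first assign a resolution $\Lambda_p$ to each polynomial node. We then show that polynomials of degree $p$ in that node cannot follow frequencies much above $\Lambda_p$, and that they approximate Lipschitz functions to within $C/\Lambda_p$.

### A. Type and resolution of a node

Let $V=Q(Z,U)$ for a nonconstant polynomial $Q$. Put $K_R=\{|z|\le R\}\times[-1,1]^{n'}$ and
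$$M_\pm(R)=\max\Big(1,\max_{K_R}(\pm Q)\Big).$$
A positive semialgebraic function of $R$ is asymptotic to a constant times a rational power of $R$ [14]. Therefore, after replacing $V$ by $-V$ if necessary,
$$M_+(R)\asymp R^d,\qquad M_-(R)\asymp R^\alpha\qquad(R\ge1),$$
with $0\le\alpha\le d$. Here $d$ is the degree of $Q$ in the normal inputs, and $\alpha=d$ if $d$ is odd. We call $(d,\alpha)$ the *type* of $V$ and define
$$H_p=\begin{cases}p^{1-d/4},&d<4,\\ \log p,&d=4,\\ 1,&d>4,\end{cases}\qquad
\Lambda_p(V)=\begin{cases}H_p^{(4-2\alpha)/(4-\alpha)},&\alpha<2,\\ 1+\log H_p,&\alpha=2,\\ 1,&\alpha>2.\end{cases}\tag{6}$$
Note that $1\le\Lambda_p(V)\le H_p\le p$. We write $\pi_p$ for the projection onto the polynomials of degree at most $p$ in $V$.

**TABLE I.** Examples with standard normal $\xi_i$. The last two columns follow from Theorems 7 and 8.

| Node $V$ | Type | Worst-case error | Order needed at frequency $\omega$ |
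|---|---|---|---|
| a uniform input | $(0,0)$ | $p^{-1}$ | $\Theta(\omega)$ |
| $\xi_1$; $\xi_1^2$ | $(1,1)$; $(2,0)$ | $p^{-1/2}$ | $\Theta(\omega^2)$ |
| $\xi_1^2+\xi_2$ | $(2,1)$ | $p^{-1/3}$ | $\Theta(\omega^3)$ |
| $\xi_1\xi_2$; $\xi_1^4$ | $(2,2)$; $(4,0)$ | $1/\log p$ | $\exp\Theta(\omega)$ |
| $(\xi_2-\xi_1^2)^2+\xi_1$ | $(4,\frac12)$ | $(\log p)^{-6/7}$ | $\exp\Theta(\omega^{7/6})$ |
| $\xi_1^4+\xi_2$ | $(4,1)$ | $(\log p)^{-2/3}$ | $\exp\Theta(\omega^{3/2})$ |
| $\xi_1^4-\xi_2^2$ | $(4,2)$ | $1/\log\log p$ | $\exp\exp\Theta(\omega)$ |
| $\xi_1\xi_2\xi_3$; $\xi_1^6$ | $(3,3)$; $(6,0)$ | $1$ | none suffices |

Put $r=1+|Z|$. The definition of the type gives a constant $C_0\ge1$ such that
$$-C_0r^\alpha\le V\le C_0r^d,\qquad \mathbb Ee^{r^2/8}<\infty,\qquad(\mathbb E|V|^k)^{1/k}\le Ck^{d/2}\quad(k\ge1).\tag{7}$$
The variable $V$ has a density $\rho$, because $\nabla Q\ne0$ almost everywhere. The first lemma shows that both tails are as heavy as (7) permits.

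**Lemma 1.** *If $d\ge1$, there is $t_0$ such that $\rho(t)\ge\exp(-C(1+|t|)^{2/d})$ for almost every $t\ge t_0$. If $\alpha>0$, one may take $t_0=0$, and $\rho(t)\ge\exp(-C(1+|t|)^{2/\alpha})$ for almost every $t<0$.*

*Proof.* Take $t_0=Q(0)+1$ if $\alpha=0$, and $t_0=0$ otherwise. Let $R=C_1(1+|t|)^{1/d}$ in the first assertion and $R=C_1(1+|t|)^{1/\alpha}$ in the second. For large $C_1$, the convex set $K_R$ contains a segment $\ell(s)$, $0\le s\le1$, with $Q(\ell(0))\le t-1$ and $Q(\ell(1))\ge t+1$.

Let $M=CR^{d+1}\ge1$ bound the diameter of $K_R$ times the Lipschitz constant of $Q$ on $K_R$. Put $\delta=1/(2M)$. For each $v\in K_R$, the function
$$s\mapsto Q\big((1-\delta)\ell(s)+\delta v\big)$$
is $M$-Lipschitz, and its range contains $I=[t-\frac12,t+\frac12]$. It therefore lies in a given Borel set $B\subset I$ for a set of $s$ of measure at least $|B|/M$.

Integrate over $v$ and change variables for each fixed $s$. With $n$ the number of inputs, this gives
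$$\operatorname{vol}(K_R\cap Q^{-1}(B))\ge\delta^n\operatorname{vol}(K_R)\,|B|/M.$$
The input density is at least $ce^{-R^2/2}$ on $K_R$. Hence $\Pr(V\in B)\ge e^{-CR^2}|B|$. ∎

In particular, $V$ meets the tail condition of [3] exactly when $d\le2$.

### B. Frequencies that polynomials cannot follow

The next lemma uses only one tail and applies to any density.

**Lemma 2.** *Let $T\ge1$, and let $\varphi\ge1$ be nondecreasing. Suppose that a density satisfies $\rho(t_0+w^2)\ge e^{-\varphi(w)}$ for almost every $w\in[0,2T]$. Let $P$ be a real polynomial with $\deg P\le p$ and $\int P^2\rho\le1$, and put $\tilde P(w)=P(t_0+w^2)$. Then, with an absolute constant $C$,*
$$J(\tilde P)\le C\left(\int_0^T\frac{\varphi(w)}{1+w^2}\,dw+\frac{p+\varphi(2T)}T\right).$$

*Proof.* The polynomial $\tilde P$ is even, and $\int_0^{2T}2w\tilde P^2e^{-\varphi}dw\le1$. On $[0,T]$, use
$$2\log^+|\tilde P|\le2w\tilde P^2e^{-\varphi}+\log^+\frac1{2w}+\varphi.$$
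The first two terms have bounded integrals, which are absorbed because $\varphi\ge1$.

We also have $\int_T^{2T}\tilde P^2dw\le e^{\varphi(2T)}$. Expanding in Legendre polynomials on $[T,2T]$ and applying Cauchy–Schwarz gives
$$|\tilde P(w)|\le e^{\varphi(2T)/2}(Cw/T)^{2p},\qquad w\ge T.$$
Thus $[T,\infty)$ contributes at most $C(p+\varphi(2T))/T$. ∎

The second tail improves this estimate from $H_p$ to $\Lambda_p(V)$.

**Lemma 3.** *If $d\ge1$, every real polynomial with $\deg P\le p$ and $\|P(V)\|\le1$ satisfies*
$$\log|P(z)|\le C\Lambda_p(V)(1+|z|),\qquad z\in\mathbb C.$$

*Proof.* Write $H=H_p$. By Lemma 1, we may apply Lemma 2 with $\varphi(w)=C(1+w)^{4/d}$ and $T=p^{d/4}$. This gives $J(\tilde P)\le CH$. By (4),
$$\log|P(z)|\le CH(1+\sqrt{|z|}).\tag{8}$$
This proves the lemma for $\alpha=0$.

Let $\alpha>0$, so that $t_0=0$. Split $J(P)$ at $\pm A$, where $A\ge1$.

- On $[-A,A]$, Lemma 1 and $\alpha\le d$ give $2\log^+|P|\le P^2\rho+C(1+|t|)^{2/\alpha}$.
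- The half-line $t<-A$ contributes at most $CH/\sqrt A$, by (8).
- The half-line $t>A$ contributes at most $CJ(\tilde P)/\sqrt A$, by the substitution $t=w^2$.

Therefore
$$J(P)\le C\left(\int_0^A(1+t)^{2/\alpha-2}dt+\frac H{\sqrt A}\right).$$
Take $A=H^{2\alpha/(4-\alpha)}$ if $\alpha<2$, and $A=H^2$ otherwise. In each case $J(P)\le C\Lambda_p(V)$, and (4) completes the proof. ∎

**Lemma 4.** *For every probability density $\rho$ and every $\delta>0$, there are $K,\eta>0$ with the following property. Let $X$ have a density within $\eta$ of $\rho$ in $L^1(\mathbb R)$, and let $\Lambda\ge1$. Let $P$ be a real polynomial with $\|P(X)\|\le1$ such that either $\deg P\le\Lambda$ or $\log|P(z)|\le\Lambda(1+|z|)$ on $\mathbb C$. Then*
$$|\mathbb E[P(X)\sin(\omega X)]|\le\delta\qquad\text{for all }\omega\ge K\Lambda.$$

*Proof.* Let $P_B$ be $P$ clipped to $[-B,B]$, where $B=4/\delta$. Replacing $P$ by $P_B$ changes the expectation by at most $1/B=\delta/4$. Put $\eta=\delta/(8B)$. Choose a $C^1$ function $\rho_0$, supported in some $[-R,R]$, within $\eta$ of $\rho$ in $L^1$. Replacing the density of $X$ by $\rho_0$ costs at most another $\delta/4$.

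The total variation of $P_B$ on $[-R,R]$ equals $\int_{-B}^BN(u)\,du$, where $N(u)$ counts the solutions of $P(t)=u$ in that interval. Under the first hypothesis, $N(u)\le\Lambda$ for almost every $u$. Under the second, Jensen's formula on $|z|\le2R$ gives
$$N(u)\le\log_2\frac{e^{\Lambda(1+2R)}+B}{|P(0)-u|}.$$
Since $\int\log^+(1/|P(0)-u|)\,du\le2$, the total variation is at most $C\Lambda$ in both cases, where $C$ depends only on $B$ and $R$. Integration by parts now gives
$$\Big|\int P_B(t)\rho_0(t)\sin(\omega t)\,dt\Big|\le C\Lambda/\omega,$$
which is at most $\delta/2$ when $K$ is large. ∎

Combine Lemmas 3 and 4, using the degree hypothesis when $d=0$. For every $\delta>0$, we obtain a constant $K$ such that
$$\|\pi_p\sin(\omega V)\|\le\delta\qquad\text{whenever }\omega\ge K\Lambda_p(V).\tag{9}$$

### C. A matching approximation

**Lemma 5.** *Every 1-Lipschitz $g:\mathbb R\to\mathbb R$ satisfies $\|g(V)-\pi_pg(V)\|\le C/\Lambda_p(V)$.*

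*Proof.* Assume $g(0)=0$. The error is at most $\|V\|$, which suffices when $\Lambda_p(V)$ is bounded. The case $d=0$ is Jackson's theorem: on an interval of length $\ell$, a 1-Lipschitz function is uniformly within $C\ell/p$ of a polynomial of degree $p$. We may thus assume that $d\in\{1,2,4\}$, that $\alpha\le2$, and that $p$ is large.

Write $H=H_p$. Let $h$ be a real function of $V$ with $\|h\|=1$ that is orthogonal to all polynomials in $V$ of degree at most $p$. It suffices to bound $|\mathbb E[hg(V)]|$.

For $B\ge1$, let $g_B$ equal $g$ on $[-B,B]$, vanish outside $[-2B,2B]$, and interpolate linearly in between. Then $g_B$ is 1-Lipschitz, $|g_B|\le B$, and
$$\|g(V)-g_B(V)\|\le2\|V^2\|/B.\tag{10}$$
Fix a real even Schwartz function $\kappa$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $\kappa_T(u)=T\kappa(Tu)$.

*Case 1: $\alpha<2$.* We shift $V$ until it is rarely negative and take a square root. Put
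$$N=H^{4/(4-\alpha)},\qquad A=C_0N^{\alpha/2},\qquad W=\sqrt{V+A},\qquad T=\tau H,$$
where $\tau>0$ is a small constant. Then $H\le N\le p$ and $\sqrt A/H=\sqrt{C_0}/\Lambda_p(V)$.

The variable $W$ is real except on the event $\mathcal B=\{V<-A\}$, where it is imaginary. On $\mathcal B$, (7) gives $r^2>N$ and $|W|\le\sqrt{C_0}\,r^{\alpha/2}$. Since $H=N^{1-\alpha/4}$, a small enough $\tau$ ensures that
$$T|W|\le r^2/32\ \text{ on }\mathcal B,\qquad\big\|e^{T|W|}1_{\mathcal B}\big\|\le Ce^{-N/32}.\tag{11}$$

Let $F(s)=\mathbb E[h\cos(sW)]$. We claim that
$$|F(s)|\le Ce^{-\sqrt p},\qquad-T\le s\le T.\tag{12}$$

First let $d\le2$. The Taylor polynomial of $\cos(sW)$ of degree $2p$ in $s$ has degree $p$ in $V$, so it is orthogonal to $h$. By (11), the remainder is at most $|TW|^{2p+2}e^{r^2/32}/(2p+2)!$. Hölder's inequality, (7), and $A\le C_0p^{d/2}$ give
$$|F(s)|\le C\big(CT^2p^{d/2-2}\big)^{p+1}=C(C\tau^2)^{p+1},$$
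with constants independent of $\tau$. This implies (12) for small $\tau$.

Now let $d=4$ and $|\operatorname{Im}s|\le a:=1/(32\sqrt{C_0})$. By (7),
$$|\cos(sW)|\le\begin{cases}\exp(a\sqrt A+r^2/32)&\text{off }\mathcal B,\\ \exp(|\operatorname{Re}s|\sqrt{C_0}\,r)\le\exp\big(8C_0(\operatorname{Re}s)^2+r^2/32\big)&\text{on }\mathcal B.\end{cases}$$
Thus $F(s)e^{-8C_0s^2}$ is analytic and bounded by $Ce^{a\sqrt A}$ in the strip. By orthogonality, it vanishes to order at least $2p$ at zero. We have $\sqrt A\le C\log p$ and $T=\tau\log p$. For $\tau\le a/\pi$, (5) gives $|F(s)|\le C\exp(C\log^2p-2\sqrt p)$ on $[-T,T]$. This proves (12).

Put $G(u)=g_H(u^2-A)$. This function is even, and $\int|G|\le CH^2$. Hence
$$G_T(u):=(G*\kappa_T)(u)=\int_{-T}^T\beta(s)\cos(su)\,ds,\qquad|\beta|\le CH^2.$$
The last integral also defines $G_T$ at imaginary arguments. By (12),
$$|\mathbb E[hG_T(W)]|\le CH^3e^{-\sqrt p}.$$

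It remains to compare $G_T(W)$ with $g_H(V)$. For real $u,v$, we have $|G(u+v)-G(u)|\le2|uv|+v^2$. Off $\mathcal B$, the difference is therefore at most $C(W/T+T^{-2})$, which has norm at most $C\sqrt A/H$. On $\mathcal B$, it is at most $CH^3e^{T|W|}$. Using (10) and (11), we conclude that
$$|\mathbb E[hg(V)]|\le C\Big(\frac{\sqrt A}H+\frac1H+H^3e^{-N/32}+H^3e^{-\sqrt p}\Big)\le\frac C{\Lambda_p(V)}.$$

*Case 2: $\alpha=2$.* Here $d\in\{2,4\}$. Let $F(s)=\mathbb E[he^{isV}]$ and $a=1/(32C_0)$. By (7), $F$ is continuous on $0\le\operatorname{Im}s\le a$ and analytic inside, with $|F|,|F'|\le C$.

For real $s$, we have $|F(s)|\le1$. Taylor's theorem and orthogonality also give
$$|F(s)|\le|s|^k\|V^k\|/k!\le(C|s|k^{d/2-1})^k,\qquad1\le k\le p.$$
So $|F(s)|\le e^{-k}$ when $|s|\le ck^{1-d/2}$, and
$$\int_{-1}^1\log\frac1{|F(s)|}\,ds\ge c\sum_{k=1}^pk^{1-d/2}\ge cH.$$

At $x+ib$ with $0<b\le a/2$, the Poisson kernel of the lower edge of the strip is
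$$\frac{\sin(\pi b/a)}{2a\big(\cosh(\pi(x-s)/a)-\cos(\pi b/a)\big)}\ge cb\,e^{-\pi|x|/a},\qquad|s|\le1.$$
Since $\log|F|$ is subharmonic and bounded above,
$$\log|F(x+ib)|\le C-cHb\,e^{-\pi|x|/a}.$$
Take $b=H^{-1/2}$ and $|x|\le T:=\frac a{4\pi}\log H$. The right side is then at most $C-cH^{1/4}$. The bound on $F'$ gives $|F(x)|\le CH^{-1/2}$ on $[-T,T]$.

Let $B=H^{1/8}$. Fourier inversion yields
$$|\mathbb E[h\,(g_B*\kappa_T)(V)]|\le CB^2TH^{-1/2}=CTH^{-1/4}.$$
Also, $|g_B-g_B*\kappa_T|\le C/T$ everywhere. Together with (10), these estimates give $|\mathbb E[hg(V)]|\le C/\log H$. ∎

### D. Theoretical result

**Assumption 1.** The inputs are independent and normal or uniform. Each intermediate node is a polynomial in its direct predecessors. The output is $y=g(V_1,\dots,V_q)$, where its direct predecessors $V_j$ are nonconstant and no two have a common input ancestor.

The graph upstream of each $V_j$ is arbitrary. The bound for naïve PCE is standard and is included for comparison.

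**Theorem 6.** *Under Assumption 1, naïve PCE of order $p$ has error at most $Cp^{-1/2}$ for every 1-Lipschitz $g$.*

*Proof.* Let $\theta_{\mathbf k}$ be the Hermite–Legendre coefficients of $y$. The Hermite and Legendre operators have eigenvalues $k$ and $k(k+1)$, with quadratic forms $\mathbb Ef'(Z)^2$ and $\mathbb E(1-U^2)f'(U)^2$. Hence $\sum|\mathbf k|\theta_{\mathbf k}^2\le\mathbb E|\nabla y|^2$, where the gradient is in $(Z,U)$. It follows that
$$\sum_{|\mathbf k|>p}\theta_{\mathbf k}^2\le\frac{\mathbb E|\nabla y|^2}p.\tag{13}$$
Finally, $|\nabla y|^2\le\sum_j|\nabla V_j|^2$, which is integrable. ∎

**Theorem 7.** *Under Assumption 1, let $\Lambda_p=\min_j\Lambda_p(V_j)$. Network PCE of order $p$ with exact coefficients satisfies*
$$\sup_{g\ \text{1-Lipschitz}}\|y-\hat y\|\asymp\frac1{\Lambda_p},$$
*uniformly over all upstream orders $p^{(l)}\ge p$. The lower bound also holds for the best polynomial of total degree at most $p$ in $V_1,\dots,V_q$.*

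*Proof.* Choose $D$ so that every $V_j$ is a polynomial of degree at most $D$ in every $\mathscr P^l(y)$. Put $p'=\lfloor p/(qD)\rfloor$. If $p'<3$, the upper bound follows from (2) with $f=g(0)$.

Otherwise, let $\pi^{(j)}$ be the projection of degree $p'$ acting on $V_j$ with the other predecessors held fixed. Then $f=\pi^{(1)}\cdots\pi^{(q)}y$ lies in the range of every $\Pi_l$. Independence and Lemma 5 give
$$\|y-f\|\le\sum_j\|y-\pi^{(j)}y\|\le\sum_j\frac C{\Lambda_{p'}(V_j)}\le\frac C{\Lambda_p}.$$
The upper bound follows from (2).

For the lower bound, let $V_j$ attain the minimum, and take $y=\sin(\omega V_j)/\omega$ with $\omega=K\Lambda_p$. By independence, $\Pi_1y=\pi_py$. For large $K$, (9) gives $\|\Pi_1y\|\le1/(4\omega)$, while the Riemann–Lebesgue lemma gives $\|y\|\ge1/(2\omega)$. Both $\|y-\hat y\|$ and $\|y-\Pi_1y\|$ are therefore at least $1/(4\omega)$. ∎

The convergence theorem of [3] sets the upstream orders through unspecified growth functions $\gamma^{(l)}$. Under Assumption 1, a common order already attains the rate in Theorem 7, and no faster growth improves it.

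We next show that the loss reaches the Sobol indices. Fix $0<\varepsilon<1/10$. Given a node $V$, add a new uniform input $\xi_0$ with mean zero and variance one, and define the output
$$y_\omega=\sin(\omega V)+\varepsilon\xi_0.\tag{14}$$
For large $\omega$, we have $\operatorname{Var}\sin(\omega V)\ge1/3$. The total index of $\xi_0$ is then at most $3\varepsilon^2<\varepsilon$.

We say that a model *succeeds* if all its first-order and total indices are within $\varepsilon$ of the true ones. We say that it *fails* if it gives $\xi_0$ a first-order index of at least $1-\varepsilon$. Under the 10% rule of [3], a failing model declares $\xi_0$ the only influential input. By (3),
$$\|f-y_\omega\|\le\frac\varepsilon8\ \Rightarrow\ f\text{ succeeds},\qquad\|f-\varepsilon\xi_0\|\le\frac{\varepsilon^2}4\ \Rightarrow\ f\text{ fails}.\tag{15}$$

**Theorem 8.** *Under Assumption 1, consider the output (14) with exact coefficients. For all large $\omega$:*

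1. *naïve PCE succeeds if $p\ge C\omega^2$;*
2. *network PCE succeeds if $\Lambda_p(V)\ge C\omega$;*
3. *network PCE fails if $\Lambda_p(V)\le c\omega$, whatever the upstream orders.*

*Proof.* The output function is $2\omega$-Lipschitz, and $\Lambda_p(\xi_0)=p\ge\Lambda_p(V)$. The first two statements follow from Theorems 6 and 7 and (15). Every $\Pi_l$ fixes $\xi_0$, so (1) gives
$$\|\hat y-\varepsilon\xi_0\|\le\|\pi_p\sin(\omega V)\|.\tag{16}$$
The third statement follows from (9) with $\delta=\varepsilon^2/4$. ∎

## IV. APPLICATIONS

The first application shows that slow convergence also occurs for a fixed, non-oscillating output. The other two satisfy the tail condition of [3].

### A. Welding process

**Corollary 9.** *Let $V$ be a polynomial node with $\alpha>0$, and let $y=\max(V-t_1,0)$ for a fixed threshold $t_1$. Then $\|y-\pi_py\|\ge c\Lambda_p(V)^{-3/2}$, where $c$ may depend on $t_1$.*

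*Proof.* Write $\pi_py=P(V)$ and $I=[t_1-1,t_1+1]$. Lemma 3 and Cauchy's estimates on $|z-t_1|=2$ show that, on $I$, $P$ is within $e^{C\Lambda_p(V)}2^{-N}$ of its Taylor polynomial of degree $N$.

The normalized Legendre coefficients of $\max(t,0)$ of even index $k\ge2$ have magnitude $\asymp k^{-2}$. Its $L^2[-1,1]$ distance from the polynomials of degree $N$ is thus at least $cN^{-3/2}$. Take $N=\lceil K\Lambda_p(V)\rceil$ with $K$ large, so that the Taylor error is negligible in comparison. The claim follows because $\rho\ge c$ on $I$ by Lemma 1. ∎

The weld volume in [3] is a cubic polynomial in normal inputs, so its type is $(3,3)$. For the cost $y$ of exceeding a volume threshold, Corollary 9 gives
$$\operatorname{Var}y-\operatorname{Var}\hat y\ge\|y-\pi_py\|^2\ge c>0$$
at every order. The constant may be very small when the inputs have small coefficients of variation. The energy output studied in [3] is a polynomial in its predecessors, so the numerical results there are unaffected.

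### B. Bilinear process

SN-PCE might seem able to avoid Theorem 8 by keeping a few terms of very high degree. We rule this out for
$$V=\xi_1\xi_2+\xi_3\xi_4,$$
with standard normal inputs. Its characteristic function is $(1+s^2)^{-1}$, so $\rho(t)=e^{-|t|}/2$. Its type is $(2,2)$, and $\Lambda_p(V)=1+\frac12\log p$.

Let $\psi_k$ be the orthonormal polynomials of $V$. Detailed asymptotics for them are known [15]. We need only a crude bound, which we prove using the customary integration by parts for exponential weights.

**Lemma 10.** *For $k\ge1$, $\mathbb E|\psi_k(V)|\le Ck^{-1/18}$.*

*Proof.* We may assume that $k$ is large. Write $\psi=\psi_k$, and let $\nu=\psi^2\rho\,dt$, which is an even probability measure. For $b>0$ and nonreal $z$, put
$$M(b)=\nu([-b,b]),\quad I(b)=\int\frac{d\nu(t)}{t^2+b^2},\quad u(b)=\log|\psi(ib)|,\quad\Phi(z)=\mathbb E\frac{\psi(V)}{V-z}.$$
The roots $t_j$ of $\psi$ are real and symmetric. Hence $u'(b)=\sum_jb/(t_j^2+b^2)=i\psi'(ib)/\psi(ib)$, and $bu'(b)$ is nondecreasing.

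If $\deg P\le k$, orthogonality gives $\mathbb E[P(V)\psi(V)/(V-z)]=P(z)\Phi(z)$. It follows that
$$\psi(ib)\Phi(ib)=ibI(b),\qquad\mathbb E\frac{\psi'(V)\psi(V)}{V-ib}=bu'(b)I(b).\tag{17}$$

We first bound $u'$ from below. Integrating $(t\psi^2\rho)'$ over $\mathbb R$ gives $\int|t|\,d\nu=2k+1$. Thus $M(4k+2)\ge1/2$, and $I(b)\ge ck^{-2}$ for $b\le k$.

The function $F(s)=\mathbb E[\psi(V)e^{-isV}]$ is bounded by $\sqrt2$ on $|\operatorname{Im}s|<1/4$ and vanishes to order $k$ at zero. By (5), $|F(s)|\le\sqrt2\exp(-ke^{-2\pi|s|})$ for real $s$. Split the integral $\Phi(ib)=i\int_0^\infty e^{-bs}F(s)\,ds$ at $s=(\log k)/(4\pi)$. This gives
$$|\Phi(ib)|\le\sqrt2\big(e^{-\sqrt k}+k^{-b/(4\pi)}\big)\le3k^{-b/(4\pi)},\qquad1\le b\le k^{1/3}.$$
By (17), $u(b)\ge(b\log k)/30$ for $80\le b\le k^{1/3}$.

On the other hand, Lemma 3 gives $u(b)\le C_2b\log k$ for $b\ge1$, with $C_2\ge1$. Put $\theta=1/(60C_2)$ and $b_0=\max(80,1/\theta)$. For $b_0\le b\le k^{1/3}$,
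$$\frac{b\log k}{60}\le u(b)-u(\theta b)\le bu'(b)\log(1/\theta).$$
Hence $u'(b)\ge8$ on this range.

Next, integrate $(\psi^2\rho/(t-ib))'$ over $\mathbb R$. Using (17) and $|\rho'|=\rho$, we obtain
$$2bu'(b)I(b)\le\int\frac{d\nu(t)}{|t-ib|}+I(b).$$
Since $M(b)\le2b^2I(b)$, it follows that
$$4M(b)\le\int\min(1,b/|t|)\,d\nu(t)=b\int_b^\infty\frac{M(t)}{t^2}\,dt,\qquad b_0\le b\le k^{1/3}.$$

Let $B=\sup_{b\ge b_0}M(b)/\sqrt b$. The last inequality shows that $M(b)/\sqrt b\le B/2$ on $[b_0,k^{1/3}]$. The supremum is therefore determined by $b>k^{1/3}$, which gives $B\le k^{-1/6}$. Finally, Cauchy–Schwarz with $b=k^{1/9}$ yields
$$\mathbb E|\psi(V)|\le\sqrt{M(b)}+\sqrt{\Pr(|V|>b)}\le k^{-1/18}+e^{-b/2}.\qquad∎$$

**Theorem 11.** *Consider (14) with $V=\xi_1\xi_2+\xi_3\xi_4$ and large $\omega$. Let $f$ be any linear combination of at most $e^{c\omega}$ of the tensor-product orthonormal polynomials in $(V,\xi_0)$, of arbitrary degrees. Then $\|y_\omega-f\|\ge1/2$. If the retained terms include $\xi_0$ and their coefficients are exact, then $f$ fails. In contrast, naïve PCE succeeds with $O(\omega^{10})$ terms.*

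*Proof.* Take $K$ from (9) with $\delta=\varepsilon^2/8$, and put $p=\lfloor e^{\omega/K}\rfloor$. Then $\omega\ge K\Lambda_p(V)$ for large $\omega$. The function $\sin(\omega V)$ is orthogonal to all basis elements that involve $\xi_0$. By (9) and Lemma 10, its projection onto the retained terms has squared norm at most
$$\delta^2+Ce^{c\omega}p^{-1/9}.$$
With $c=1/(10K)$, this is at most $(\varepsilon^2/4)^2$ for large $\omega$.

Adding $\xi_0$ to the retained terms does not change this projection. Hence $\|y_\omega-f\|^2\ge1/3-(\varepsilon^2/4)^2\ge1/4$. Failure with exact coefficients follows from (15). The last statement is Theorem 8 with five inputs. ∎

With $m$ observations, the $l_1$ problem of SN-PCE has a minimizer with at most $m$ nonzero coefficients: fix the fitted values and take a basic solution of the resulting linear program. Suppose such a minimizer is used, as it must be when the minimizer is unique. Then the first iteration, in the basis above, needs more than $e^{c\omega}$ observations to reach an error below $1/2$, however large its dictionary is.

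### C. Multiplicative process

Let $\xi_i=1+U_i/\sqrt n$ for $i=1,\dots,n$, with independent $U_i$ uniform on $[-1,1]$. Compute the cumulative gain $V_n=\xi_1\cdots\xi_n$ by a binary tree of multiplications. Every variable is bounded, and every non-input node has two direct predecessors. For the output (14), the ratio $\lambda$ by which [3] measures the saving of network PCE is $2/(n+1)$, so that measure predicts a large advantage.

**Theorem 12.** *For each $\varepsilon\in(0,1/10)$, there are $\omega$, $p_0$, and $c>0$, independent of $n$, such that the following hold for (14) with $V=V_n$, exact coefficients, and all large $n$:*

1. *naïve PCE of order $p_0$, which has $O(n^{p_0})$ terms, succeeds;*
2. *network PCE fails at every order $p\le e^{c\sqrt n}$;*
3. *network PCE succeeds at every order $p\ge e^{2\sqrt n}$.*

*Proof.* All constants in this proof are independent of $n$. Each $\log\xi_i$ has a log-concave density, so the density $f_n$ of $\log V_n$ is log-concave. By the central limit theorem, $\log V_n$ converges in law to a normal variable with mean $-1/6$ and variance $1/3$. For log-concave densities, convergence in law to a continuous density implies uniform and $L^1$ convergence [16, Prop. 2]. Thus $f_n(0)\ge c$ for large $n$, and the density $\rho_n$ of $V_n$ converges in $L^1$ to a lognormal density $\rho$.

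We next bound the right tail from below. For $n\ge4$, we have $\log V_n\ge n^{-1/2}\sum_iU_i-1$. By symmetry and the Paley–Zygmund inequality, a sum of $l$ of the $U_i$ exceeds $c_1\sqrt l$ with probability at least $c_1$, for an absolute $c_1>0$. Split the inputs into $j\le n$ groups, each of size at least $n/(2j)$. Then
$$\Pr\big(\log V_n\ge c_1\sqrt{j/2}-1\big)\ge c_1^j.$$
Hence $\Pr(\log V_n\ge t)\ge e^{-C(1+t)^2}$ for $0\le t\le c_2\sqrt n$.

A log-concave law has a nondecreasing hazard rate, so $f_n(t)\ge f_n(0)\Pr(\log V_n\ge t)$ on this range. Therefore
$$\rho_n(v)\ge\exp\big(-C(1+\log v)^2\big),\qquad1\le v\le e^{c_2\sqrt n}.$$
Apply Lemma 2 with $t_0=1$, $\varphi(w)=C(1+\log(1+w^2))^2$, and $T=e^{c_2\sqrt n/3}$. If $\deg P\le T$ and $\|P(V_n)\|\le1$, then $J(\tilde P)\le C$. By (4), $\log|P(z)|\le C(1+|z|)$.

Lemma 4, applied to the limit density $\rho$, now gives a fixed $\omega$ such that
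$$\|\pi_p\sin(\omega V_n)\|\le\varepsilon^2/4$$
for all $p\le T$ and all large $n$. Enlarging $\omega$, we also have $\operatorname{Var}\sin(\omega V_n)\ge1/3$ for large $n$. The second statement follows from (15) and (16).

For the first statement,
$$\mathbb E|\nabla y_\omega|^2\le\omega^2\Big(1+\frac1{3n}\Big)^{n-1}+3\varepsilon^2\le2\omega^2+1.$$
By (13) and (15), an order independent of $n$ suffices.

For the third, note that $0\le V_n\le e^{\sqrt n}$. By Jackson's theorem, $\sin(\omega V_n)$ is uniformly within $\varepsilon/16$ of a polynomial in $V_n$ of degree at most $C\omega e^{\sqrt n}/\varepsilon$. Its degree in any $\mathscr P^l(y)$ is at most $n$ times larger, hence below $e^{2\sqrt n}$ for large $n$. Now apply (2) and (15). ∎

Unregularized least squares needs at least as many observations as terms. By this count, which is the one used in [3], network PCE requires $e^{\Omega(\sqrt n)}$ observations here, whereas the count for naïve PCE is polynomial in $n$.

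## V. CONCLUSION

This paper determines the worst-case convergence rate of network PCE with exact coefficients for Lipschitz outputs under Assumption 1. The rate depends on both tails of each direct predecessor of the output, through (6). For predecessors involving normal inputs, it is never of better order than the $p^{-1/2}$ guarantee of naïve PCE. Even when the method converges, the order needed for correct Sobol indices can be doubly exponential in the frequency of the output. These bounds concern polynomials in the untransformed intermediate variables. They do not exclude other uses of the network, such as expansions in bounded transforms of those variables.

Three questions remain. First, we have not determined the rate when the direct predecessors of the output share inputs. The individual types no longer suffice, since polynomials in the pair $(\xi_1,\xi_1^3)$ include all polynomials in $\xi_1$. Second, among nodes with unbounded $\Lambda_p$, we proved a lower bound on the number of nonzero terms for only one process. It would be useful to extend it to every logarithmic regime in (6). Third, our upper bounds assume exact coefficients, and the sample sizes needed to attain them are not established here.
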